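\documentclass{article}
\usepackage{amsthm,amssymb,amsmath,cite}
\usepackage[margin=1.4in]{geometry}

\theoremstyle{plain}\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hk}{\widehat{\kappa}}
\newcommand{\COR}{\mathrm{COR}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\transp}{^{\mathsf T}}
\DeclareMathOperator{\diam}{diam}
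\DeclareMathOperator{\affine}{aff}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vertices}{vert}
\DeclareMathOperator{\faces}{faces}

\title{The Facial Distance of Lifted Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a polytope whose diameter is much larger than its facial
distance can be replaced by a well-conditioned polytope that projects onto it.
In general it cannot: in every lift of the correlation polytope on $n$
variables, whatever its dimension and number of facets, the Euclidean ratio of
diameter to facial distance is at least $2^{2n/5}/(7\sqrt n)$. We also prove a
product rule for lifts. It identifies the best lift of a product of simplices
of odd dimensions at least five, and shows that lifting improves the Birkhoff
polytope by at most a constant factor.
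\end{abstract}

\section{Introduction}

The linear rate of Frank-Wolfe methods on a polytope $\cC$ is expressed through
the {\em condition number}
\[
\kappa(\cC):=\frac{\diam(\cC)}{\Phi(\cC)},
\]
where $\Phi(\cC)$ is the {\em facial distance}, also called the pyramidal
width. When an $L$-smooth and $\mu$-strongly convex function is minimized over
$\cC$, the away-step method shrinks the optimality gap by a factor $\epsilon$
within $O\big(\frac L\mu\,\kappa(\cC)^2\log\frac1\epsilon\big)$
iterations~\cite{LJ,PR}.

Pe\~na and Wirth~\cite{PW} gave rules for the facial distance under products
and linear maps. They conjectured that $\kappa(\cC)$ is always at least of
order $\sqrt{\dim\cC}$. Deza, Mart\'inez-Rubio, Pe\~na, and Wirth~\cite{DMPW}
then proved that the regular simplex minimizes $\kappa$ in each dimension, and
computed the facial distance of the Birkhoff polytope.

In~\cite[Example 6.2]{PW} the $\ell_1$ ball of $\R^n$ is analyzed as the image
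of a simplex. The ball has condition number $2\sqrt{n-1}$, whereas the simplex
above it has condition number $\sqrt n$. Any problem over a polytope can be
posed over a {\em lift}, that is, a polytope of which it is an affine image.
This suggests the following question.
\begin{quote}
{\em How far can lifting reduce the condition number? In particular, does every
$0/1$ polytope have a lift whose condition number is polynomial in the original
dimension?}
\end{quote}
The standard examples of ill-conditioning do not settle this. The flat $0/1$
simplices of Alon and V\~u~\cite{AV} and the Gaussian polytopes of Rademacher
and Shu~\cite{RS} have $O(d)$ vertices in dimension $d$, so each is the image
of a regular simplex with $\kappa=O(\sqrt d)$. The small distance constructed
by Deza et al.~\cite{DOPP} for kissing polytopes is between two parallel
hyperplanes, which a linear map can pull apart. Lower bounds on extension
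complexity~\cite{FMPTW,Rot} do not settle it either, since a well-conditioned
polytope may have exponentially many facets. The best earlier bound we know of
that holds for all lifts is the one of order $\sqrt{\dim\cC}$ implied
by~\cite{DMPW}.

We answer the second question in the negative. Let $\hk(\cC)$ be the infimum of
$\kappa$ over all lifts of $\cC$. Our main result shows that for {\em every}
set $V\subseteq\{0,1\}^n$ with at least two points,
\begin{equation}\label{eq.intro}
\frac{|V|^{2/5}}{7\sqrt n}\;\le\;\hk\big(\conv\{xx\transp \mid x\in V\}\big)
\;\le\;\sqrt{|V|/2}.
\end{equation}
Thus all lifts of the correlation, cut, and quadratic assignment polytopes are
exponentially ill-conditioned. When $xx\transp$ is replaced by higher tensor
powers, the exponent $2/5$ increases to $1/2$, so the trivial lift by a simplex
becomes essentially optimal. We also develop a product rule for lifts. It gives
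$\hk$ exactly for products of simplices of odd dimensions at least five, and up
to a constant factor for the Birkhoff polytope.

As in the work of Yannakakis~\cite{Yan}, we turn a lift into a matrix
factorization. Here the quantity to be bounded is the norm of the factors,
which leads to a one-sided form of the {\em margin complexity} studied by
Linial and Shraibman~\cite{LS}. Halfspaces with large weights are known to
force exponentially small margins~\cite{GHR,She,HHL}, and we borrow from that
literature the idea of comparing nearby level sets of an integer linear form.
Those results do not apply directly, because the points of $V$ in a halfspace
need not form a face. Our product rule combines the semidefinite duality used
in~\cite{LSS} with a device from lower bounds for set disjointness~\cite{Raz},
namely a distribution that violates a single coordinate.

Section~\ref{sec.prelim} fixes notation. Section~\ref{sec.systems} bounds $\hk$
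from below by an invariant of the face lattice. Section~\ref{sec.moment}
proves~\eqref{eq.intro} and Section~\ref{sec.product} proves the product rule.
Section~\ref{sec.examples} applies both to familiar polytopes, and
Section~\ref{sec.conj} describes what remains open.

\section{Preliminaries}\label{sec.prelim}

All norms are Euclidean unless stated otherwise, and $[m]:=\{1,\dots,m\}$. Let
$\cC$ be a polytope with at least two vertices. Following~\cite{PW}, we write
$\vertices(\cC)$ for its vertices, $\faces(\cC)$ for its nonempty faces
including $\cC$, and $\cC[G]:=\conv(\vertices(\cC)\setminus G)$. The facial
distance is
\begin{equation}\label{eq.aff}
\Phi(\cC):=\min_{G}\dist(G,\cC[G])=\min_{G}\dist(\affine(G),\cC[G]),
\end{equation}
where $G$ ranges over $\faces(\cC)\setminus\{\cC\}$. The second equality
is~\cite[Lemma 3.3]{PW}, which adapts a lemma of Iommazzo et al.~\cite{Iom}.

\begin{definition}[lifted condition number]
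A {\em lift} of $\cC$ is a polytope $\cQ$, in a Euclidean space of any
dimension, such that $A(\cQ)=\cC$ for some affine map $A$. The {\em lifted
condition number} of $\cC$ is
\[
\hk(\cC):=\inf\{\kappa(\cQ)\mid \cQ\text{ is a lift of }\cC\}.
\]
\end{definition}

Since $A$ is arbitrary, the infimum includes every linear preconditioning.

\begin{proposition}\label{prop.basic}
The following hold for polytopes with at least two vertices.
\begin{itemize}
\item[(a)] If $\cC$ has $N$ vertices then $\hk(\cC)\le\sqrt{N/2}$.
\item[(b)] If $\cD$ is an affine image of a face of $\cC$ then
$\hk(\cD)\le\hk(\cC)$.
\item[(c)] $\hk(\cC_1\times\cdots\times\cC_m)\le\hk(\cC_1)+\cdots+\hk(\cC_m)$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) The standard simplex in $\R^N$ is a lift. Its diameter is $\sqrt2$ and its
facial distance is at least $2/\sqrt N$~\cite{LJ,PR}.

(b) If $\cQ$ lifts $\cC$, the preimage of the face is a face $G$ of $\cQ$ that
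lifts $\cD$. We have $\diam(G)\le\diam(\cQ)$. Also $\Phi(G)\ge\Phi(\cQ)$,
because $G[H]\subseteq\cQ[H]$ for each proper face $H$ of $G$.

(c) By~\cite[Theorem 3.1 and Proposition 3.2]{PW}, both $\Phi^{-2}$ and
$\diam^2$ are additive under products. Scale lifts $\cQ_i$ of the $\cC_i$ so
that $\diam(\cQ_i)^2=\Phi(\cQ_i)^{-2}=\kappa(\cQ_i)$. Their product then has
condition number $\sum_i\kappa(\cQ_i)$.
\end{proof}

\section{Exposing systems}\label{sec.systems}

Theorem~\ref{thm.lift} bounds $\hk$ from below by a quantity that depends only
on which vertices lie on which faces.

\begin{definition}[exposing system]
A matrix $M$ indexed by $\faces(\cC)\times\vertices(\cC)$ is {\em exposing} if
\[
M_{Fv}=0\ \text{ when } v\in F,\qquad M_{Fv}\ge1\ \text{ when } v\notin F.
\]
A {\em system} for $\cC$ consists of vectors $u_F,w_v$ in some Euclidean space
and scalars $t_F$. Its {\em matrix} is $M_{Fv}:=\ip{u_F}{w_v}+t_F$. Its
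{\em cost} is $UD$, where
\[
U:=\max_F\|u_F\|,\qquad D:=\max_{v,v'}\|w_v-w_{v'}\|.
\]
The system is {\em exposing} if its matrix is. We let $\gamma(\cC)$ be the
infimum of the costs of exposing systems.
\end{definition}

The points $w_v$ can be translated and scaled without changing the matrix or
the cost, by adjusting $t_F$ and $u_F$.

\begin{theorem}\label{thm.lift}
If $\cC$ has dimension $d\ge1$ then
\[
\hk(\cC)\ge\gamma(\cC)\ge\sqrt{\lceil d/2\rceil}.
\]
\end{theorem}
\begin{proof}
Suppose $A(\cQ)=\cC$. For each $v\in\vertices(\cC)$ choose a vertex $w_v$ of
$\cQ$ with $A(w_v)=v$. Put $u_\cC=0$ and $t_\cC=0$. For any other
$F\in\faces(\cC)$, the set $G:=A^{-1}(F)\cap\cQ$ is a proper face of $\cQ$, and
$w_v\in G$ if and only if $v\in F$. Let $p\in\affine(G)$ and $q\in\cQ[G]$ be a
closest pair. Define $u_F,t_F$ by
\[
\ip{u_F}{z}+t_F=\frac{\ip{q-p}{z-p}}{\|q-p\|^2}.
\]
By the optimality of $p$ and $q$, this function vanishes on $\affine(G)$ and is
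at least $1$ on $\cQ[G]$. By~\eqref{eq.aff},
$\|u_F\|=1/\|q-p\|\le1/\Phi(\cQ)$. The system is therefore exposing, with cost
at most $\kappa(\cQ)$.

The second inequality is the face-nesting argument of~\cite{DMPW}, applied to
the points $w_v$ of an exposing system. Let $E\subseteq H$ be faces with
$\dim H-\dim E\ge2$, where $\dim\emptyset=-1$. By~\cite[Lemma 2.1]{DMPW} there
are two vertices such that, for either ordering $(a,b)$ of them, there are
faces $E\subset E'\subseteq H'\subset H$ with $a\in E'$, $b\notin H'$, and
$\dim H'-\dim E'=\dim H-\dim E-2$. (For a segment this is immediate.) Starting
from $(\emptyset,\cC)$, apply this $\ell:=\lceil d/2\rceil$ times. At each step
choose the ordering for which $w_b-w_a$ has nonpositive inner product with the
sum of the earlier differences. The final sum $s$ satisfies
$\|s\|^2\le\ell D^2$. The final lower face $E$ contains every chosen $a$ and no
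chosen $b$. Hence $\ell\le\ip{u_E}{s}\le UD\sqrt\ell$.
\end{proof}

All our lower bounds are proved for $\gamma$. They therefore hold as well for
the lifts of any polytope combinatorially equivalent to $\cC$.

\section{Moment polytopes}\label{sec.moment}

Theorem~\ref{thm.main} concerns the polytopes that arise when a polynomial is
linearized over a set $V\subseteq\{0,1\}^n$. The {\em moment polytope} of
degree $s$ is
\[
\cM_s(V):=\conv\{x^{\otimes s}\mid x\in V\}.
\]
The points $x^{\otimes s}$ are distinct $0/1$ vectors, so we may identify the
vertices with $V$. Since $x_i^2=x_i$, every polynomial of degree at most $s$
agrees on $V$ with an affine function of $x^{\otimes s}$. If the polynomial is
nonnegative, its zeros in $V$ are thus the vertices of a face, possibly empty.
The {\em correlation polytope} is $\COR_n:=\cM_2(\{0,1\}^n)$.

\begin{theorem}\label{thm.main}
Suppose $V\subseteq\{0,1\}^n$ has $N\ge2$ points and $k\ge1$ is an integer.
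Then
\[
\frac{N^{2k/(4k+1)}}{7\sqrt{kn}}\le\gamma(\cM_{2k}(V))\le\hk(\cM_{2k}(V))
\le\sqrt{N/2}.
\]
\end{theorem}

The proof weights consecutive level sets of a random linear form by a finite
difference of order $2k$. The levels with negative weight form a face, and the
following lemma makes the weights of distinct vertices almost uncorrelated. For
$j,s\in\Z$ let
\[
\psi(j):=(-1)^j\,2^{1-2k}\binom{2k}{j},\qquad
\chi(s):=\sum_{j\in\Z}\psi(j+s)\psi(j)=(-1)^s\,2^{2-4k}\binom{4k}{2k+s}.
\]
Binomial coefficients vanish outside their usual range, and the last equality
is Vandermonde's identity. The function $\chi$ is even, and
\begin{equation}\label{eq.psi}
\sum_{j\text{ even}}\psi(j)=1,\qquad 0<\chi(0)\le\frac32.
\end{equation}

\begin{lemma}\label{lemma.smooth}
Let $a\in\Z^n$ have independent coordinates, each a sum of $4k+1$ independent
uniform variables on $\{0,\dots,W-1\}$. Then for distinct $x,y\in\{0,1\}^n$,
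\[
\big|\E\,\chi(\ip{a}{x-y})\big|\le\frac{\chi(0)}{W^{4k+1}}.
\]
\end{lemma}
\begin{proof}
Choose $i$ with $x_i-y_i=\pm1$ and condition on the other coordinates of $a$.
Since $\chi$ is even, it suffices to bound $\E\,\chi(c-a_i)$ for a fixed
$c\in\Z$. This number is the coefficient of $\zeta^c$ in
\begin{align*}
\Big(\sum_s\chi(s)\zeta^s\Big)\,\E\,\zeta^{a_i}
&=2^{2-4k}\zeta^{-2k}(1-\zeta)^{4k}
\left(\frac{1-\zeta^W}{W(1-\zeta)}\right)^{4k+1}\\
&=\frac{2^{2-4k}\zeta^{-2k}}{W^{4k+1}}\,
(1-\zeta^W)^{4k}(1+\zeta+\cdots+\zeta^{W-1}).
\end{align*}
Each nonzero coefficient of $(1-\zeta^W)^{4k}(1+\zeta+\cdots+\zeta^{W-1})$
equals $\pm\binom{4k}{j}$ for some $j$, so its absolute value is at most
$\binom{4k}{2k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
By Theorem~\ref{thm.lift} and Proposition~\ref{prop.basic}(a), only the first
inequality needs proof. Take an exposing system of cost $\Gamma$.
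Theorem~\ref{thm.lift} gives $\Gamma\ge1$.

\medskip\noindent{\em Step 1: normalization.}
Scale the system so that $D=\sqrt2$ and $U=\Gamma/\sqrt2$. By Jung's theorem, a
set of diameter $\sqrt2$ lies in a ball of radius $1$, so after a translation
$\|w_x\|\le1$ for all $x\in V$. Each row of the matrix contains a zero, and
hence $|t_F|\le U$. Put $\bar w_x:=(w_x,1)$ and $\bar u_F:=(u_F,t_F)$. For the
empty face put $\bar u_\emptyset:=(0,1)$. Then for every face $F$, empty or
not,
\begin{equation}\label{eq.norm}
\|\bar u_F\|\le\Gamma,\qquad\|\bar w_x\|^2\le2,\qquad
\ip{\bar u_F}{\bar w_x}\
\begin{cases}=0&\text{if }x\in F,\\ \ge1&\text{if }x\notin F.\end{cases}
\end{equation}

\medskip\noindent{\em Step 2: a family of faces.}
Let $\theta:=N^{1/(4k+1)}$ and $W:=\lceil\theta\rceil$, and draw $a$ as in
Lemma~\ref{lemma.smooth}. For $b\in\Z$ the polynomial
\[
\prod_{j=1}^k\big(\ip ax-b-(2j-1)\big)^2
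\]
is nonnegative and has degree at most $2k$. It defines a face $F_{a,b}$ whose
vertices are the $x\in V$ with $\ip ax-b\in\{1,3,\dots,2k-1\}$. Let
\[
z_{a,b}:=\frac1N\sum_{x\in V}\psi(\ip ax-b)\,\bar w_x.
\]
A vertex with negative weight in this sum lies on $F_{a,b}$, and a vertex with
positive weight does not. For fixed $x$, the positive weights add up to $1$ as
$b$ varies, by~\eqref{eq.psi}. Therefore~\eqref{eq.norm} gives
\[
\sum_{b\in\Z}\ip{\bar u_{F_{a,b}}}{z_{a,b}}\ge1.
\]
The vector $z_{a,b}$ vanishes unless $-2k\le b\le n(4k+1)(W-1)$. There are at
most $5kn\theta+3k\le8kn\theta$ such integers $b$. By the Cauchy-Schwarz
inequality, every outcome of $a$ satisfies
\begin{equation}\label{eq.cs}
1\le8kn\theta\,\Gamma^2\sum_{b\in\Z}\|z_{a,b}\|^2.
\end{equation}

\medskip\noindent{\em Step 3: averaging.}
Expand the squares and separate the terms with $x=y$.
Lemma~\ref{lemma.smooth}, \eqref{eq.psi}, and \eqref{eq.norm} yield
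\begin{align*}
\E\sum_{b\in\Z}\|z_{a,b}\|^2
&=\frac1{N^2}\sum_{x,y\in V}\ip{\bar w_x}{\bar w_y}\;\E\,\chi(\ip a{x-y})\\
&\le2\chi(0)\left(\frac1N+\frac1{W^{4k+1}}\right)\le\frac6N.
\end{align*}
Taking expectations in~\eqref{eq.cs} gives
$\Gamma^2\ge N/(48kn\theta)=N^{4k/(4k+1)}/(48kn)$, as required.
\end{proof}

Theorem~\ref{thm.main} has a consequence for extended formulations in which the
number of inequalities is unrestricted.

\begin{corollary}\label{cor.integer}
Suppose $\cQ\subseteq[0,K]^d$ has integer vertices. Suppose also that it is
defined by linear equations and any number of inequalities
$\ip{a_j}{z}\ge b_j$ with $a_j\in\Z^d$ and $\|a_j\|_\infty\le K$. If $\COR_n$
is an affine image of a face of $\cQ$ then
\[
Kd\ge\frac{2^{n/5}}{3\,n^{1/4}}.
\]
\end{corollary}
\begin{proof}
We argue as in~\cite[Theorem 4.1]{PW}. A proper face $G$ of $\cQ$ is obtained
by making at most $d$ of the inequalities tight. The sum of their slacks
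vanishes on $G$ and is a positive integer at every other vertex. Its gradient
has norm at most $Kd^{3/2}$, so $\Phi(\cQ)\ge1/(Kd^{3/2})$. Since
$\diam(\cQ)\le K\sqrt d$, Proposition~\ref{prop.basic}(b) and
Theorem~\ref{thm.main} give
\[
K^2d^2\ge\kappa(\cQ)\ge\hk(\COR_n)\ge\frac{2^{2n/5}}{7\sqrt n}.\qedhere
\]
\end{proof}

Matching polytopes, matroid intersection polytopes, and stable set polytopes of
perfect graphs satisfy the hypotheses on $\cQ$ with $K=1$. None of them has a
face projecting onto $\COR_n$ unless its number of coordinates is exponential
in $n$. Comparing extension complexities cannot show this, because matching
polytopes themselves have exponential extension complexity~\cite{Rot}.

\begin{remark}
If a lift $\cQ$ of $\cC$ is measured in an arbitrary norm, John's theorem shows
that its condition number is at least $\hk(\cC)/\sqrt{\dim\cQ}$. Thus in any
norm a lift of $\COR_n$ has exponential dimension or exponential condition
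number. The first alternative is needed, since the standard simplex has
condition number $1$ in the $\ell_1$ norm.
\end{remark}

\section{Products}\label{sec.product}

A lift of a product need not be a product, so the product rule of~\cite{PW}
gives only the upper bound in Proposition~\ref{prop.basic}(c).
Theorem~\ref{thm.product} supplies lower bounds of the same additive form.

\begin{theorem}\label{thm.product}
Suppose $\cC=\cC_1\times\cdots\times\cC_m$, where $\cC_i$ has dimension
$d_i\ge1$.
\begin{itemize}
\item[(a)] We have
\[
\frac1{13}\sum_{i=1}^m\gamma(\cC_i)\le\gamma(\cC)\le\sum_{i=1}^m\gamma(\cC_i).
\]
In particular, $\hk(\cC)\ge\frac1{13}\sum_i\sqrt{\lceil d_i/2\rceil}$.
\item[(b)] If each $\cC_i$ is a simplex with an even number $q_i\ge6$ of
vertices then
\[
\hk(\cC)=\gamma(\cC)=\sum_{i=1}^m\sqrt{q_i/2}.
\]
This value is attained by a product of suitably scaled regular simplices.
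\end{itemize}
\end{theorem}

Both parts come from one way of combining dual certificates. For a probability
vector $r$ write $\|g\|_r^2:=\sum_jr_j\|g_j\|^2$. Write $\ip\Psi M$ for the
entrywise inner product of two matrices.

\begin{definition}[certificate]
A {\em certificate} for a polytope $\cC$ with parameters $(\tau,\beta,\rho)$ is
a pair of matrices $P,\Psi$ indexed by $\faces(\cC)\times\vertices(\cC)$ with
the following properties.
\begin{itemize}
\item[(i)] $P$ is a probability distribution on the pairs $(F,v)$ with
$v\in F$. Its row and column marginals $r,c$ satisfy
$|g\transp Ph|\le\rho\|g\|_r\|h\|_c$ whenever $c\transp h=0$.
\item[(ii)] $\Psi$ has zero row and column sums, and
$|g\transp\Psi h|\le\beta\|g\|_r\|h\|_c$ for all $g,h$.
\item[(iii)] $\ip\Psi M\ge\tau$ for every exposing matrix $M$.
\end{itemize}
\end{definition}

Suppose $(P_i,\Psi_i)$ is a certificate for $\cC_i$ with parameters
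$(\tau_i,\beta_i,\rho_i)$ and marginals $r_i,c_i$. The faces and vertices of
$\cC$ are products of those of the factors, so we may define
\begin{equation}\label{eq.Psi}
\Psi:=\sum_{i=1}^mP_1\otimes\cdots\otimes P_{i-1}\otimes\Psi_i\otimes
P_{i+1}\otimes\cdots\otimes P_m.
\end{equation}
Put $r:=\bigotimes_ir_i$ and $c:=\bigotimes_ic_i$. Each space $L^2(c_i)$ splits
orthogonally into constants and functions of mean zero. This gives the
orthogonal Efron-Stein decomposition $w=\sum_{S\subseteq[m]}w^S$ in $L^2(c)$,
where $w^S$ has mean zero in each coordinate of $S$ and is constant in the
others. The space $L^2(r)$ decomposes in the same way.

\begin{lemma}\label{lemma.tensor}
Let $\lambda_S:=\sum_{i\in S}\beta_i\prod_{j\in S\setminus\{i\}}\rho_j$. The
matrix $M$ of any system for $\cC$ satisfies
\[
\ip\Psi M\le U\Big(\sum_{S\ne\emptyset}\lambda_S^2\,\|w^S\|_c^2\Big)^{1/2}.
\]
If the system is exposing then also $\ip\Psi M\ge\tau_1+\cdots+\tau_m$.
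\end{lemma}
\begin{proof}
Let $A_i,B_i:L^2(c_i)\to L^2(r_i)$ be the operators that represent the bilinear
forms $P_i,\Psi_i$. By (i), $A_i$ preserves constants and maps functions of
mean zero to functions of mean zero, on which it has norm at most $\rho_i$. By
(ii), $B_i$ annihilates constants, takes values of mean zero, and has norm at
most $\beta_i$.

Let $B$ be the operator that represents $\Psi$. The $i$-th summand
of~\eqref{eq.Psi} annihilates the $S$-component of $L^2(c)$ if $i\notin S$. If
$i\in S$, it maps that component into the $S$-component of $L^2(r)$ with norm
at most $\beta_i\prod_{j\in S\setminus\{i\}}\rho_j$. Applying this to each
coordinate of $w$ gives
$\|Bw\|_r^2\le\sum_{S\ne\emptyset}\lambda_S^2\|w^S\|_c^2$. The scalars $t_F$
contribute nothing because $\Psi$ has zero row sums. Hence
\[
\ip\Psi M=\sum_Fr_F\ip{u_F}{(Bw)_F}\le U\|Bw\|_r.
\]

Now suppose $M$ is exposing. If we fix pairs $(F_j,v_j)$ with $v_j\in F_j$ for
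all $j\ne i$, the remaining submatrix is exposing for $\cC_i$. By (iii), the
$i$-th summand of~\eqref{eq.Psi} contributes an average of numbers that are all
at least $\tau_i$.
\end{proof}

\begin{lemma}\label{lemma.dual}
Every polytope $\cC$ with at least two vertices has a certificate with
parameters $(\gamma(\cC)/2,\;4,\;\sqrt{2/3})$.
\end{lemma}
\begin{proof}
Recall the factorization norm $\gamma_2(M)$, the minimum of
$\max_F\|u_F\|\cdot\max_v\|w_v\|$ subject to $M_{Fv}=\ip{u_F}{w_v}$. Let
$\mathcal E$ be the convex set of matrices that become exposing when a suitable
constant is added to each row. Since $D\le2\max_v\|w_v\|$, we have
$\gamma_2\ge\gamma(\cC)/2$ on $\mathcal E$. By separation there is a matrix
$\Psi^0$ of dual norm $1$ with $\ip{\Psi^0}M\ge\gamma(\cC)/2$ for all
$M\in\mathcal E$. Its row sums vanish, because $\mathcal E$ is invariant under
adding constants to rows.

The dual norm is the maximum of $\sum\Psi^0_{Fv}\ip{u_F}{w_v}$ over unit
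vectors. This is a strictly feasible semidefinite program. Its dual provides
nonnegative numbers $y_F,y_v$ of total sum $1$ such that
\[
g\transp\Psi^0h\le\sum_Fy_Fg_F^2+\sum_vy_vh_v^2\quad\text{for all }g,h.
\]
Normalize $(y_F)$ and $(y_v)$ to probability vectors $r^0$ and $c^0$. Replace
$(g,h)$ by $(\pm sg,h/s)$ and optimize over $s>0$. Since
$4(\sum_Fy_F)(\sum_vy_v)\le1$, we obtain
$|g\transp\Psi^0h|\le\|g\|_{r^0}\|h\|_{c^0}$.

Choose a vertex $v_F$ on each face $F$, and let $c^1$ be the law of $v_F$ when
$F$ has law $r^0$. Define $P$ as follows. With probability $1/2$, draw $F$ from
$r^0$ and take $v=v_F$. Otherwise take $F=\cC$ and draw $v$ from
$(c^0+c^1)/2$. If $e$ denotes the point mass at the face $\cC$, the marginals
are
\[
r=\frac{r^0+e}2,\qquad c=\frac{c^0+3c^1}4.
\]
The matrix $P':=P-\frac13ec\transp$ is nonnegative. Its row sums are at most
$r$ and its column sums are $\frac23c$. When $c\transp h=0$, the Cauchy-Schwarz
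inequality gives
\[
|g\transp Ph|=|g\transp P'h|\le\sqrt{2/3}\,\|g\|_r\|h\|_c,
\]
which proves (i).

Define $\Psi$ by $g\transp\Psi h:=(g-g_\cC\mathbf 1)\transp\Psi^0h$. It has zero
row and column sums. Moreover
\[
\|g-g_\cC\mathbf 1\|_{r^0}\le\|g\|_{r^0}+|g_\cC|\le2\|g\|_r,\qquad
\|h\|_{c^0}\le2\|h\|_c,
\]
which proves (ii). Finally, $\Psi$ differs from $\Psi^0$ only in the row of
$\cC$, where every exposing matrix vanishes. This proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.product}]
(a) For the upper bound, scale exposing systems of the factors so that
$U_i=D_i$. Concatenating their vectors and adding their scalars gives an
exposing system for $\cC$ of cost $\sum_iU_iD_i$.

For the lower bound, use the certificates of Lemma~\ref{lemma.dual}. The
sequence $s(2/3)^{(s-1)/2}$ is largest at $s=5$, so $\lambda_S\le80/9$ for
every $S$. If $v,v'$ are independent with law $c$ then
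\[
\sum_{S\ne\emptyset}\|w^S\|_c^2=\tfrac12\,\E\|w_v-w_{v'}\|^2\le D^2/2.
\]
By Lemma~\ref{lemma.tensor}, every exposing system satisfies
$\frac12\sum_i\gamma(\cC_i)\le\frac{80}{9\sqrt2}\,UD$. Since
$160/(9\sqrt2)<13$, the lower bound follows. Theorem~\ref{thm.lift} then gives
the statement about $\hk$.

\medskip
(b) First consider one simplex, with vertex set $[q]$ for even $q\ge6$. Its
faces are the nonempty sets $T\subseteq[q]$. Let $r$ be uniform on the sets of
size $q/2$. Let $\epsilon_{Tv}$ equal $1$ if $v\in T$ and $-1$ otherwise, and
put
\begin{equation}\label{eq.simplex.cert}
P_{Tv}:=\frac{r_T(1+\epsilon_{Tv})}q,\qquad
\Psi_{Tv}:=-\frac{r_T\,\epsilon_{Tv}}{\sqrt q}.
\end{equation}
The column marginal $c$ is uniform, and $\Psi$ has zero row and column sums.
Its positive entries occur only at pairs with $v\notin T$ and sum to
$\sqrt q/2$. Its negative entries occur only at pairs with $v\in T$. For
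$v\ne v'$ we have $\E\,\epsilon_{Tv}\epsilon_{Tv'}=-1/(q-1)$, so every $h$ of
mean zero satisfies
\[
\E\Big(\sum_v\epsilon_{Tv}h_v\Big)^2=\frac{q^2}{q-1}\,\|h\|_c^2.
\]
Thus~\eqref{eq.simplex.cert} is a certificate with
\[
\tau=\frac{\sqrt q}2,\qquad\beta^2=1+\rho^2,\qquad
\rho^2=\frac1{q-1}\le\frac15.
\]

Use these certificates for all the factors. We claim that
\begin{equation}\label{eq.lambda}
\lambda_S^2\le1-\prod_{i\in S}(-\rho_i^2)\quad\text{for all }S\ne\emptyset.
\end{equation}
If $|S|=1$, the two sides are equal. If $|S|=s\ge2$, the left side is at most
$\frac65s^25^{1-s}\le\frac{24}{25}$ and the right side is at least
$\frac{24}{25}$.

Let $v$ be a uniform vertex of $\cC$. Obtain $v'$ by replacing each $v_i$,
independently, with a uniform element of $[q_i]\setminus\{v_i\}$. In the $i$-th
coordinate this averaging multiplies functions of mean zero by $-\rho_i^2$.
Therefore
\[
D^2\ge\E\|w_v-w_{v'}\|^2
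=2\sum_{S\ne\emptyset}\Big(1-\prod_{i\in S}(-\rho_i^2)\Big)\|w^S\|_c^2.
\]
Together with~\eqref{eq.lambda} and Lemma~\ref{lemma.tensor}, this shows that
every system for $\cC$, exposing or not, satisfies
\begin{equation}\label{eq.sharp}
\ip\Psi M\le\frac{UD}{\sqrt2}.
\end{equation}
For an exposing system the left side is at least $\sum_i\sqrt{q_i}/2$. Hence
$\gamma(\cC)\ge\sum_i\sqrt{q_i/2}$. The lift constructed in
Proposition~\ref{prop.basic}(a) and (c) attains this value.
\end{proof}

\section{Examples}\label{sec.examples}

The first two examples have no well-conditioned lifts. The last two revisit
polytopes from~\cite{PW}, for which lifting gains at most a constant factor.

\begin{example}[cut, assignment, and tour polytopes]\label{ex.cut}
Theorem~\ref{thm.main} with $k=1$ gives
\[
\frac{2^{2n/5}}{7\sqrt n}\le\hk(\COR_n)\le2^{(n-1)/2}.
\]
The same bounds hold for the cut polytope of $K_{n+1}$, which is linearly
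isomorphic to $\COR_n$~\cite{DS}. The quadratic assignment polytope
$\mathrm{QAP}_n$ is $\cM_2(V)$ for the set $V$ of $n\times n$ permutation
matrices, so
\[
\frac{(n!)^{2/5}}{7n}\le\hk(\mathrm{QAP}_n)\le\sqrt{n!/2}.
\]
By~\cite[Lemma 11]{FMPTW}, $\COR_n$ is a linear image of a face of the
traveling salesman polytope on $O(n^2)$ cities. By
Proposition~\ref{prop.basic}(b), that polytope also has $\hk\ge2^{\Omega(n)}$.
\end{example}

\begin{example}[higher moments]\label{ex.higher}
Fix $\epsilon>0$ and an integer $k$ with $8k+2>1/\epsilon$. The $0/1$ polytope
$\cC=\cM_{2k}(\{0,1\}^n)$ has $N=2^n$ vertices and dimension at most
$(\log_2N)^{2k}$. For large $n$, Theorem~\ref{thm.main} gives
\[
N^{1/2-\epsilon}\le\hk(\cC)\le N^{1/2}.
\]
Although the dimension is polylogarithmic in $N$, no lift improves on the
simplex with $N$ vertices by more than a factor $N^\epsilon$.
\end{example}

\begin{example}[$\ell_\infty$ unit ball]
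The cube $\cC=[-1,1]^n$ has $\kappa(\cC)=n$, and Theorem~\ref{thm.product}(a)
gives $\hk(\cC)\ge n/13$. In this special case a bound of the same order can
also be derived from the lower bound for set disjointness with small advantage
in~\cite{BM}. Lifting does gain a constant factor here.
Proposition~\ref{prop.basic} gives $\hk([-1,1]^3)\le2$, and hence
$\hk(\cC)\le2n/3$ when $3$ divides $n$. In particular, the formula in
Theorem~\ref{thm.product}(b) fails for $q_i=2$.
\end{example}

\begin{example}[Birkhoff polytope]
Let $\cB_n$ be the polytope of $n\times n$ doubly stochastic matrices. We show
that for $n\ge12$,
\[
\frac{n^{3/2}}{12}\le\hk(\cB_n)\le\kappa(\cB_n)\le\frac{n^{3/2}}{\sqrt2}.
\]
The upper bound follows from $\diam(\cB_n)=\sqrt{2n}$ and
$\Phi(\cB_n)=\lfloor n^2/4\rfloor^{-1/2}$~\cite[Proposition 3.1]{DMPW}.

For the lower bound put $q:=2\lfloor n/4\rfloor$, so that $q\ge6$ and
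$2n/5\le q\le n/2$. We compare $\cB_n$ with the product of $q$ simplices with
$q$ vertices each. For $v\in[q]^q$ and $i\in[q]$ let
\[
\pi_v(i):=\begin{cases}v_i&\text{if }v_i\notin\{v_1,\dots,v_{i-1}\},\\
q+i&\text{otherwise.}\end{cases}
\]
This map is injective, and we extend it arbitrarily to a permutation $\pi_v$ of
$[n]$. For a tuple $T=(T_1,\dots,T_q)$ of nonempty subsets of $[q]$ let
\[
F_T:=\{X\in\cB_n\mid X_{ij}=0\text{ for all }i\in[q],\ j\in[q]\setminus T_i\}.
\]
Restrict an exposing system for $\cB_n$ to the faces $F_T$ and the vertices
$\pi_v$. The result is a system for the product of simplices, of no larger
cost. Its matrix $M$ is nonnegative. We have $M_{Tv}=0$ if $v_i\in T_i$ for all
$i$, and $M_{Tv}\ge1$ if $v_i\notin T_i\cup\{v_1,\dots,v_{i-1}\}$ for some $i$.

Consider the $i$-th summand of~\eqref{eq.Psi} for the
certificates~\eqref{eq.simplex.cert}. Its negative entries lie where $M$
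vanishes. Its positive entries have $v_i\notin T_i$ and total mass $\sqrt q/2$,
and this mass is spread evenly over the columns $v$. At least a fraction
$1-(i-1)/q$ of the columns satisfy $v_i\notin\{v_1,\dots,v_{i-1}\}$. Hence
\[
\ip\Psi M\ge\frac{\sqrt q}2\sum_{i=1}^q\Big(1-\frac{i-1}q\Big)
\ge\frac{q^{3/2}}4.
\]
Now~\eqref{eq.sharp} gives $\gamma(\cB_n)\ge q^{3/2}/\sqrt8\ge n^{3/2}/12$.
\end{example}

\section{A conjecture on the correlation polytope}\label{sec.conj}

Example~\ref{ex.cut} shows that $\hk(\COR_n)=2^{\Theta(n)}$, but it places the
constant in the exponent only between $2/5$ and $1/2$. We have not closed this
gap, and we expect the upper bound to be the truth.

\begin{conjecture}
$\hk(\COR_n)=2^{n/2-o(n)}$.
\end{conjecture}

Example~\ref{ex.higher} gives some support. Since
$\cM_{2k}(V)=\cM_2(\{x^{\otimes k}\mid x\in V\})$, it shows that moment
polytopes of degree two can have exponents arbitrarily close to $1/2$.

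A second open problem is the worst case in terms of the dimension. Our results
place the largest value of $\hk$ among $0/1$ polytopes in $\R^d$ between
$2^{\Omega(\sqrt d)}$ and $2^{(d-1)/2}$.

\end{document}
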